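\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}

\title{Finite-sample FDP control in multivariate linear models for any number of hypotheses}
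\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct post hoc bounds on the false discovery proportion (FDP), over several contrasts of a multivariate linear model, that are valid in finite samples. \citet{DTN} obtained such bounds asymptotically, using the bootstrap, for a fixed set of hypotheses and noise with four moments. We keep their $t$-statistics and templates, and calibrate them by permuting rescaled residuals with an explicit correction that does not depend on the number of hypotheses. The joint error rate is then at most $\alpha$ for every sample size, number of hypotheses and number of resamples, assuming only that the noise is exchangeable. In the classical asymptotic regime our bound coincides with the bootstrap bound with probability tending to one. We also find the worst-case cost of finite-sample validity when there are many hypotheses. With $n$ subjects and a design of rank $r$ with nearly constant leverages, the smallest detectable effect grows by the factor $\sqrt{n/(n-r)}$. A version of our method attains this factor and no valid method improves on it.
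\end{abstract}

\section{Introduction}

Brain imaging and gene expression studies commonly fit one linear model at each of many thousands of voxels or genes. The model usually contains nuisance covariates, and more than one contrast may be of interest. The hypotheses far outnumber the subjects, and the noise is dependent across locations and need not be Gaussian. Since investigators choose clusters or gene lists after looking at the data, they need statements about the false discovery proportion (FDP) that survive this selection.

Post hoc bounds \citep{GW,GS} meet this need by holding for all sets of hypotheses at once. \citet{BNR} derive them from control of the joint error rate (JER), which concerns all the ordered null $p$-values together. In one-sample and two-sample problems, sign-flipping and permutation control this rate in finite samples, however many hypotheses there are \citep{HSG,BNR}. With nuisance covariates or several contrasts the observations are no longer exchangeable under the null, and that argument is lost.

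\citet[Theorem 4.1]{DTN} showed that the residual bootstrap controls the JER in the linear model in the limit of infinitely many resamples and subjects. Their theorem fixes the hypotheses and the number of covariates, and assumes i.i.d.\ noise with four moments. Later methods based on flipping scores \citep{DeSantis,AF} cover wider classes of models and are also asymptotic. High-dimensional central limit theorems let the number $m$ of hypotheses grow, for the maximum \citep{CCK} or for the $k$th largest statistic \citep{Ding}. They need tail conditions, and their error terms increase with $m$. For example, that of \citet{Ding} has order $k^2\{\log^5(mn)/n\}^{1/4}$.

For a single response, finite-sample tests under exchangeable noise are known. With $p$ covariates, the test of \citet{LB} needs $n/p\geq 1/\alpha-1$ and that of \citet{WWW} needs $p<n/2$. The test of \citet{Guan} has level $2\alpha$, and \citet{LZZ} show that the factor two is sharp for its group version. These tests replace the least squares statistic, so they do not calibrate the usual $p$-values. For many responses, \citet{ABR} give non-asymptotic resampling thresholds for norms of a sample mean, under Gaussian or symmetric noise and without covariates.

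In this article we prove a finite-sample version of the theorem of \citet{DTN}, for the same $p$-values and a new resampling threshold (Theorem~\ref{thm:main}). It needs no moments and places no restriction on $m$, on the template or on the dependence between locations. We then show that nothing is lost asymptotically. For fixed $m$ our threshold has the same limit as the bootstrap threshold, and this convergence persists for designs of rank $r=o(n)$ (Theorem~\ref{thm:fixed}). For sub-Gaussian noise and $r\log^2(2m)=o(n)$, it matches the permutation threshold of an oracle who sees the noise (Theorem~\ref{thm:growing}). When $r/n$ does not vanish a loss is unavoidable, and we determine its exact worst-case size (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

Permuting the residuals of the full model is due to \citet{terBraak}, and regression on the original and permuted designs together comes from \citet{WWW} and \citet{Guan}. Comparing resampled residuals with resampled noise is the strategy of \citet{ABR} and \citet{Toulis}. Our new step is to make this comparison only at the hypotheses that determine the oracle's statistic, and to require it only for most of them. A second moment bound then suffices, and no union bound over hypotheses is taken. All proofs are in the Appendix.

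\section{Notation and framework}

\subsection{The linear model}

Let $\cV$ be a finite set of locations. At each $v\in\cV$ we observe
\[
Y(v)=X\beta(v)+E(v)\in\RR^n,
\]
and we regard $Y$ and $E$ as matrices with one row per subject. The design $X$ is fixed; if it is random we condition on it. Let $\cX$ be its column space and $r$ its rank. Let $M$ be the orthogonal projection onto $\cX^\perp$, and let $h_i=1-M_{ii}$ be the leverages. We write $\one$ for the vector of ones, $J=I-\one\one^T/n$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. A vector orthogonal to $\one$ is called centred.

Given non-zero estimable contrasts $c_1,\dots,c_L$, let $a_l\in\cX$ be the unit vector in the direction of $X(X^TX)^{+}c_l$. Then $\mu_l(v)=a_l^TX\beta(v)$ is a positive multiple of $c_l^T\beta(v)$. The hypotheses are indexed by $\cH=\{1,\dots,L\}\times\cV$, with $m=|\cH|$, and the true nulls are $\cN=\{(l,v):\mu_l(v)=0\}$. The usual $t$-statistics are
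\[
T_l(v)=\frac{a_l^TY(v)}{\hat\sigma(v)},\qquad \hat\sigma(v)^2=\frac{\|MY(v)\|^2}{n-r},
\]
with $T_l(v)=0$ if $\hat\sigma(v)=0$. The $p$-value of a statistic $x$ is $p(x)=2\{1-\Phi_{n-r}(|x|)\}$, where $\Phi_d$ is the $t$ distribution function with $d$ degrees of freedom.

\begin{assumption}\label{ass:1}
(a) $n\geq4$, $r<n$, $\one\in\cX$, and each $a_l$ is centred. (b) The rows of $E$ are exchangeable.
\end{assumption}

Part (a) says that there is an intercept and that it is not being tested. It implies $r\geq2$. Appendix~\ref{app:intercept} shows that any finite-sample method faces this restriction, and Appendix~\ref{app:sym} removes it for symmetric noise.

\subsection{Post hoc bounds}

A \textbf{post hoc bound} at level $\alpha\in(0,1)$ is a data-dependent, integer-valued function $\overline V$ such that
\begin{equation}\label{eq:posthoc}
\PP\big(|H\cap\cN|\leq\overline V(H)\text{ for all }H\subset\cH\big)\geq1-\alpha .
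\end{equation}
A \textbf{template} is a family $(t_k)_{1\leq k\leq K}$ of increasing bijections of $[0,\infty]$. Templates defined on $[0,1]$ can be extended to this form. The linear template is $t_k(\lambda)=\lambda k/m$. Following \citet{BNR}, put
\[
R_k(\lambda)=\{(l,v):p(T_l(v))<t_k(\lambda)\},\qquad
\overline V_\lambda(H)=|H|\wedge\min_{1\leq k\leq K}\big(|H\setminus R_k(\lambda)|+k-1\big).
\]
We use a strict inequality because ties can occur under Assumption~\ref{ass:1}.

For an array $Z$ indexed by $\cH$, let $p_{(k:H)}(Z)$ be the $k$th smallest of the values $p(Z_l(v))$, $(l,v)\in H$. For $0\leq\gamma<1$ define
\[
f^\gamma_H(Z)=\min_{1\leq k\leq K\wedge|H|}t_k^{-1}\big(p_{(k-\lfloor\gamma k\rfloor:H)}(Z)\big),\qquad f_H=f_H^0,
\]
with $\min\emptyset=\infty$. The \textbf{joint error rate} of a possibly random threshold $\lambda$ is $\PP(f_\cN(T)<\lambda)$. If $f_\cN(T)\geq\lambda$ then $|R_k(\lambda)\cap\cN|\leq k-1$ for every $k$, so $|H\cap\cN|\leq\overline V_\lambda(H)$ for every $H$. Hence $\overline V_\lambda$ satisfies \eqref{eq:posthoc} whenever the joint error rate is at most $\alpha$.

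\section{Permuting residuals in the linear model}\label{sec:perm}

\subsection{Resampling}

The correction depends on the design through the constants
\begin{gather*}
\kappa=\frac{r-1}{n-1},\qquad \nu_1=\frac{2(n-1)}{n(n-3)}\,\frac{\kappa}{1-\kappa},\\
\nu_2=\frac{n^2}{(n-1)(n-2)^2}\sum_{i=1}^n\Big(\frac{h_i-r/n}{1-\kappa}\Big)^2,\qquad \theta=\sqrt{2\nu_1+4\nu_2}.
\end{gather*}
Choose $\gamma\in(0,1)$ without looking at $Y$, and set
\[
\tau=\sqrt{\frac{5}{\alpha\gamma^3}},\qquad \omega=\min\{1,(1-\kappa)(1+\tau\theta)\}.
\]
For a unit vector $u$ define the norm $\|y\|_u^2=\sum_i(\nu_1+\nu_2u_i^2)y_i^2$.

Let $\hat E=MY/(1-\kappa)$ be the rescaled residuals. Draw $B$ independent uniform permutation matrices $P_1,\dots,P_B$, independently of the data. Writing $u=P_ba_l$, the resampled statistics are
\begin{equation}\label{eq:resampled}
\tilde T^b_l(v)=\frac{|u^T\hat E(v)|+\tau\|\hat E(v)\|_u}{\tilde\sigma_b(v)},\qquad
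\tilde\sigma_b(v)^2=\frac{\dist(Y(v),\cX+P_b\cX)^2}{(n-r)\,\omega},
\end{equation}
with $\tilde T^b_l(v)=\infty$ if $\tilde\sigma_b(v)=0$. The squared distance is the residual sum of squares from regressing $Y(v)$ on $[X,P_bX]$. Nothing in \eqref{eq:resampled} changes when $Y$ is replaced by $E$, so these statistics do not depend on $\beta$.

\subsection{Comparison results}

An oracle who knew $E$ could instead compute, for $0\leq b\leq B$ and with $P_0=I$,
\[
T^b_l(v)=\frac{(P_ba_l)^TE(v)}{\sigma_b(v)},\qquad \sigma_b(v)^2=\frac{\dist(E(v),P_b\cX)^2}{n-r},
\]
where $T^b_l(v)=0$ if $\sigma_b(v)=0$. Note that $T^0=T$ on $\cN$. The error made by using residuals is $JE-\hat E=DE$, where
\[
D=J-\frac{M}{1-\kappa}.
\]
Our first result controls this matrix under a random relabelling of the subjects.

\begin{lemma}\label{lem:var}
Let Assumption~\ref{ass:1}(a) hold and let $Q$ be a uniform permutation matrix. For all centred $x,e\in\RR^n$,
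\begin{equation}\label{eq:var}
\EE\,(x^TQDQ^Te)^2\leq\nu_1\|x\|^2\|e\|^2+\nu_2\sum_{i=1}^nx_i^2e_i^2 .
\end{equation}
Moreover $\|D\|^2=(n-1)\kappa/(1-\kappa)$ and $\nu_2\leq n\nu_1/2$.
\end{lemma}

In particular $\theta^2=O(\kappa)$ for all designs with $\kappa\leq1/2$. From the lemma we obtain the following comparison.

\begin{proposition}\label{prop:dom}
Under Assumption~\ref{ass:1}, the arrays $T^0,\dots,T^B$ are exchangeable. If also $\tau\theta\leq1$, then for every $1\leq b\leq B$ and $(l,v)\in\cH$, almost surely,
\[
\PP\big(\tilde T^b_l(v)<|T^b_l(v)|\ \big|\ T^1,\dots,T^B\big)\leq\alpha\gamma^3 .
\]
\end{proposition}

Because the bound is conditional on the oracle's arrays, it applies to hypotheses selected by looking at those arrays. This is why $m$ does not appear in the correction.

\section{Joint error rate control in finite samples}\label{sec:jer}

\subsection{Joint error rate control}

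\begin{definition}
Let $B_1=\lfloor(1-\gamma)\alpha(B+1)\rfloor$ and $B_2=B_1-\lfloor\gamma B_1\rfloor$. For $H\subset\cH$, let $\hat\lambda(H)$ be the $B_2$th smallest of $f^\gamma_H(\tilde T^1),\dots,f^\gamma_H(\tilde T^B)$. If $B_1=0$ or $\tau\theta>1$, set $\hat\lambda(H)=0$ instead.
\end{definition}

The condition $\tau\theta\leq1$ involves neither the noise nor $m$. For fixed $\gamma$ it holds in every design with $r/n$ small enough. It also holds for large $n$ when $r/n$ is bounded away from one and the leverages are nearly constant. Appendix~\ref{app:lev} shows that some condition of this kind is needed. We can now state our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, for every $m$, $B$, $\beta$ and template, and all $\alpha,\gamma\in(0,1)$,
\[
\PP\big(f_\cN(T)<\hat\lambda(H)\text{ for some }H\text{ with }\cN\subset H\subset\cH\big)\leq\alpha .
\]
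In particular $\overline V_{\hat\lambda(\cH)}$ satisfies \eqref{eq:posthoc}.
\end{theorem}

\begin{remark}\label{rem:scale}
One may replace $\hat\sigma$, $\tilde\sigma_b$ and $\sigma_b$ throughout by a single positive function on $\cV$, chosen in advance. We call this the \textbf{fixed-scale version}. Proposition~\ref{prop:dom} and Theorem~\ref{thm:main} hold for it, whether or not the function is the true standard deviation.
\end{remark}

\subsection{Step-down procedure}

Since Theorem~\ref{thm:main} is simultaneous in $H$, it covers the step-down scheme of \citet{RW} and \citet{BNR}. Start from $H^{(0)}=\cH$, iterate
\[
H^{(j)}=H^{(j-1)}\setminus R_1\big(\hat\lambda(H^{(j-1)})\big)
\]
until the set stops changing, and call the result $\hat H$.

\begin{corollary}\label{cor:sd}
Under Assumption~\ref{ass:1}, $\overline V_{\hat\lambda(\hat H)}$ satisfies \eqref{eq:posthoc}.
\end{corollary}

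\subsection{Comparison with the bootstrap and the oracle}

We now let $n\to\infty$, with $X$, $\beta$, $B$ and $\gamma$ depending on $n$.

\begin{assumption}\label{ass:2}
Assumption~\ref{ass:1} holds, and $\alpha$ and $L$ are fixed. The rows of $E$ are i.i.d.\ with mean zero and variances $\sigma(v)^2\in(0,\infty)$. Moreover $B\to\infty$, $\gamma\to0$ and $\kappa\log^2(2m)/\gamma^3\to0$.
\end{assumption}

A suitable $\gamma$ exists whenever $r\log^2(2m)=o(n)$; one choice is $\gamma=\{\kappa\log^2(2m)\}^{1/5}$.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass:2} hold with $\cV$, the template and the law of a row of $E$ fixed. Suppose that $\max_{l,i}|a_{l,i}|\to0$ and $a_l^Ta_{l'}\to\Gamma_{ll'}$. Let $G$ be a centred Gaussian array with
\[
\operatorname{cov}(G_l(v),G_{l'}(v'))=\Gamma_{ll'}\operatorname{corr}(E_1(v),E_1(v')).
\]
For non-empty $H$ let $\lambda_\alpha(H)$ be the $\alpha$-quantile of $f^\infty_H(G)$, where $f_H^\infty$ is $f_H$ computed with normal $p$-values. Then the following hold.
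\begin{enumerate}
\item[(a)] $\hat\lambda(H)\to\lambda_\alpha(H)$ in probability.
\item[(b)] If $\cN$ is fixed and non-empty, then $\PP(f_\cN(T)<\hat\lambda(\cN))\to\alpha$.
\item[(c)] If $\lambda^*\to\lambda_\alpha(\cH)$ in probability, then for any sequence of parameters $\beta$,
\[
\PP\big(\overline V_{\hat\lambda(\cH)}(H)=\overline V_{\lambda^*}(H)\text{ for all }H\subset\cH\big)\to1 .
\]
\end{enumerate}
\end{theorem}

The design conditions hold almost surely for an intercept together with a fixed number of i.i.d.\ covariates with finite, non-singular covariance. The quantity $\lambda_\alpha(H)$ is the limit of the bootstrap threshold identified in the proof of Theorem 4.1 of \citet{DTN}. Part (c) therefore says that, when the bootstrap is consistent, the two methods return the same answer on every set with probability tending to one.

When $m$ grows there may be no limit, so we compare directly with the oracle. Let $\lambda^\circ_\alpha(H)$ be the lower $\alpha$-quantile of $f_H(T^1)$ given $E$. This is the permutation threshold that one would use if the noise were observed.

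\begin{theorem}\label{thm:growing}
Let Assumption~\ref{ass:2} hold, with $\cV$, $K$ and the noise law depending on $n$. Use the linear template, and suppose that the variables $E_1(v)/\sigma(v)$ have uniformly bounded sub-Gaussian norms. Then for any deterministic non-empty sets $H=H_n$ and any fixed $0<\xi<\alpha\wedge(1-\alpha)$,
\[
\PP\big((1-\xi)\lambda^\circ_{\alpha-\xi}(H)\leq\hat\lambda(H)\leq(1+\xi)\lambda^\circ_{\alpha+\xi}(H)\big)\to1 .
\]
\end{theorem}

\section{Power with many covariates}\label{sec:power}

We finally allow $r/n\to\kappa_0\in[0,1)$. Take $L=1$, drop the index $l$, and say that a bound \textbf{detects} $v$ if $\overline V(\{v\})=0$. If the noise is known to be Gaussian with unit variance, the Bonferroni correction detects effects just above $\sqrt{2\log m}$. We ask how much larger an effect must be, under that same noise, if the bound also has to be valid under other noise laws. We consider designs satisfying Assumption~\ref{ass:1}(a) and
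\begin{equation}\label{eq:balanced}
\frac rn\to\kappa_0,\qquad \frac1n\sum_{i=1}^n\Big(h_i-\frac rn\Big)^2\to0 .
\end{equation}
When $\kappa_0=0$ the second condition follows from the first.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:balanced} and $m\to\infty$. Let the rows of $E$ be i.i.d.\ centred Gaussian with unit variances and any correlations. Take $K=1$, and fix $\xi>0$, $\gamma$ and $B$ with $B_1\geq1$. Then $\overline V_{\hat\lambda(\cH)}$ detects $v$ with probability tending to one, uniformly over $\beta$ and $v$, in each of the following cases.
\begin{enumerate}
\item[(a)] The fixed-scale version is used with a constant scale, and
\[
|\mu(v)|\geq(1+\xi)\sqrt{\frac{2\log m}{1-\kappa_0}} .
\]
\item[(b)] The $t$-statistics are used, $\kappa_0<1/2$, $\log m=o(n)$, and
\[
|\mu(v)|\geq(1+\xi)\sqrt{\frac{2\log m}{1-\kappa_0}\Big(1+\frac{\kappa_0^2}{1-2\kappa_0}\Big)} .
\]
\end{enumerate}
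\end{theorem}

The constant in (a) cannot be improved, even if validity is required only for light-tailed i.i.d.\ noise.

\begin{theorem}\label{thm:lower}
For each $\kappa_0\in[0,1)$ there are a constant $C_0$ and a sequence of designs and contrasts satisfying \eqref{eq:balanced} with the following property. Let $\log m/\log n\to\infty$ and $\xi\in(0,1)$. Let $\overline V$ be any bound, possibly randomized, that satisfies \eqref{eq:posthoc} for all $\beta$ whenever the rows of $E$ are i.i.d.\ with mean zero and entries of sub-Gaussian norm at most $C_0$. Then there are parameters $\beta$ with exactly one non-null location $v$, at which
\[
\mu(v)=(1-\xi)\sqrt{\frac{2\log m}{1-\kappa_0}},
\]
such that under independent $N(0,1)$ noise $\overline V$ detects $v$ with probability at most $\alpha+o(1)$.
\end{theorem}

Thus, for $m$ growing faster than every power of $n$, the worst-case cost of validity over the designs \eqref{eq:balanced} is exactly the factor $(1-\kappa_0)^{-1/2}$. It disappears if and only if $r=o(n)$. The version based on $t$-statistics is within a factor $1+O(\kappa_0^2)$ of the optimum.

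\section{Discussion}

We have shown that the least squares $p$-values of a multivariate linear model admit post hoc bounds with the kind of guarantee that permutation gives in the two-sample problem. The guarantee holds in finite samples, for any number of hypotheses and without moment conditions. It is a guarantee for the threshold $\hat\lambda$; we make no finite-sample claim for the bootstrap itself.

Our constants come from Chebyshev's and Markov's inequalities and are conservative. For small $\kappa$ and nearly constant leverages, the correction in \eqref{eq:resampled} adds about $\tau\sqrt{2\kappa}$ to each resampled statistic. With $\alpha=0.1$ and $\gamma=1/2$ this is about $0.6$ for $n=40{,}000$ and $r=21$. For a few hundred subjects it is too large to be useful. Higher moment versions of Lemma~\ref{lem:var} might reduce it. We have not studied the method by simulation.

Two questions about optimality remain. The design in Theorem~\ref{thm:lower} compares one case with many controls, and the cost may be smaller for contrasts that spread their weight over many subjects. Also, for $\kappa_0>0$ we attain the exact constant only with a fixed scale. For $r>n/2$ the estimate $\tilde\sigma_b$ is typically zero, and then only the fixed-scale version is informative.

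\appendix

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:perm}}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The matrix $D$ has eigenvalue $0$ on $\one$, eigenvalue $1$ with multiplicity $r-1$, and eigenvalue $-\kappa/(1-\kappa)$ with multiplicity $n-r$. Hence $\tr D=0$ and $\|D\|^2=(n-1)\kappa/(1-\kappa)$. Also $D_{ii}=(h_i-r/n)/(1-\kappa)$.

Let $\cS$ be the space of symmetric matrices with zero row sums, with the Frobenius inner product. Permutations act on it by conjugation. For centred $z$ put $\Lambda z=J\diag(z)J$. Then
\[
\|\Lambda z\|^2=\sum_{i,j}J_{ij}^2z_iz_j=(1-2/n)\|z\|^2,\qquad \langle A,\Lambda z\rangle=\sum_iA_{ii}z_i\quad(A\in\cS).
\]
So $\cS$ is the orthogonal sum of three invariant subspaces: $\cS_0=\operatorname{span}(J)$, the range $\cS_1$ of $\Lambda$, and the remainder $\cS_2$. Their dimensions are $1$, $n-1$ and $n(n-3)/2$. Writing $A_j$ for the component of $A$ in $\cS_j$, the display gives
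\begin{equation}\label{eq:comp}
\|A_1\|^2\leq\frac n{n-2}\sum_iA_{ii}^2,\quad\text{with equality if }\tr A=0 .
\end{equation}

An element of $\cS$ is determined by its off-diagonal entries, which are arbitrary. Thus $\cS$ can be identified with the functions on two-element subsets of $\{1,\dots,n\}$. A linear map commuting with all permutations has a kernel that depends only on whether two such subsets share $0$, $1$ or $2$ points. These maps therefore form a three-dimensional space, which must be spanned by the projections onto $\cS_0$, $\cS_1$ and $\cS_2$.

The map $A\mapsto\EE[\langle A,QDQ^T\rangle QDQ^T]$ commutes with all permutations, and its trace on $\cS_j$ is $\|D_j\|^2$. Since $D_0=0$, we obtain
\[
\EE\langle A,QDQ^T\rangle^2=\frac{\|A_1\|^2\|D_1\|^2}{n-1}+\frac{2\|A_2\|^2\|D_2\|^2}{n(n-3)} .
\]
Take $A=(xe^T+ex^T)/2\in\cS$, for which $A_{ii}=x_ie_i$ and $\|A\|\leq\|x\|\|e\|$. Applying \eqref{eq:comp} to $A$ and to $D$ gives \eqref{eq:var}. Finally,
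\[
\nu_2=\frac{n\|D_1\|^2}{(n-1)(n-2)}\leq\frac{\|D\|^2}{n-3}=\frac{n\nu_1}2 .\qedhere
\]
\end{proof}

The right side of \eqref{eq:var} involves the unobserved noise. The next lemma replaces it by an observable quantity and also handles the variance estimate.

\begin{lemma}\label{lem:point}
Let Assumption~\ref{ass:1}(a) hold and let $\tau\theta\leq1$. Fix $e\in\RR^n$, a centred unit vector $u$ and a permutation matrix $R$. Let $Q$ be a uniform permutation matrix and $\hat e=QMQ^Te/(1-\kappa)$. With probability at least $1-5/\tau^2$, both
\begin{align}
|u^Te|&\leq|u^T\hat e|+\tau\|\hat e\|_u,\label{eq:num}\\
\dist(e,Q\cX+R\cX)^2&\leq\omega\,\dist(e,R\cX)^2 .\label{eq:den}
\end{align}
\end{lemma}

\begin{proof}
Replacing $e$ by $Je$ changes nothing, and the case $Je=0$ is trivial. So let $e$ be centred and non-zero. Then $\hat e$ is centred and $e-\hat e=QDQ^Te$.

Put $w_i=\nu_1+\nu_2u_i^2$, $N=\|e\|_u>0$, $y_i=w_ie_i$ and $x=Jy$. Then $x^Te=N^2$, and $x^T\hat e=y^T\hat e\leq N\|\hat e\|_u$ by the Cauchy--Schwarz inequality. We also have
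\[
\|x\|^2\leq\|y\|^2\leq(\nu_1+\nu_2)N^2,\qquad \nu_1\|e\|^2\leq N^2,\qquad \sum_iy_i^2e_i^2\leq N^4,
\]
and $x_i^2\leq2y_i^2+2\|y\|^2/n$. By Lemma~\ref{lem:var}, including the bound $2\nu_2/n\leq\nu_1$,
\begin{align*}
\EE\{u^T(e-\hat e)\}^2&\leq N^2,\\
\EE\{x^T(e-\hat e)\}^2&\leq2\nu_1\|y\|^2\|e\|^2+2\nu_2N^4\leq\theta^2N^4 .
\end{align*}
Let $z=\pm u+\tau x/N$, with the sign chosen so that $z^Te=|u^Te|+\tau N$. This vector is not random, and $z^T\hat e\leq|u^T\hat e|+\tau\|\hat e\|_u$. If \eqref{eq:num} fails, then $z^T(e-\hat e)>\tau N$. By Minkowski's inequality $z^T(e-\hat e)$ has $L^2$ norm at most $N(1+\tau\theta)\leq2N$. So \eqref{eq:num} fails with probability at most $4/\tau^2$.

For \eqref{eq:den}, let $g=RMR^Te$. This vector is centred, $e-g\in R\cX$ and $\|g\|=\dist(e,R\cX)$. The left side of \eqref{eq:den} is at most
\[
\dist(g,Q\cX)^2=(1-\kappa)\big(\|g\|^2-g^TQDQ^Tg\big),
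\]
which never exceeds $\|g\|^2$. By Lemma~\ref{lem:var}, $\EE(g^TQDQ^Tg)^2\leq\theta^2\|g\|^4$. Hence the display exceeds $(1-\kappa)(1+\tau\theta)\|g\|^2$ with probability at most $1/\tau^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
By exchangeability we may realize the noise as $E=Q_0^TE'$. Here $E'$ has the law of $E$, the matrix $Q_0$ is a uniform permutation, and $E',Q_0,P_1,\dots,P_B$ are independent. Put $Q_b=Q_0P_b$. Then $Q_0,\dots,Q_B$ are independent, uniform, and independent of $E'$.

Fix $(l,v)$ and $b$, and write $e=E'(v)$ and $u=Q_ba_l$. We have
\[
(P_ba_l)^TE(v)=u^Te,\qquad \dist(E(v),P_b\cX)=\dist(e,Q_b\cX).
\]
So $T^b$ is the same function of $(E',Q_b)$ for every $0\leq b\leq B$, which proves exchangeability.

Now let $b\geq1$ and $\hat e=Q_0MQ_0^Te/(1-\kappa)$. Then $\hat E(v)=Q_0^T\hat e$, and so
\begin{gather*}
(P_ba_l)^T\hat E(v)=u^T\hat e,\qquad \|\hat E(v)\|_{P_ba_l}=\|\hat e\|_u,\\
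\dist(Y(v),\cX+P_b\cX)=\dist(e,Q_0\cX+Q_b\cX).
\end{gather*}
Condition on $(E',Q_1,\dots,Q_B)$. This determines $T^1,\dots,T^B$ and leaves $Q_0$ uniform. Apply Lemma~\ref{lem:point} with $Q=Q_0$ and $R=Q_b$. With conditional probability at least $1-5/\tau^2=1-\alpha\gamma^3$, the numerator of $\tilde T^b_l(v)$ is at least $|u^Te|$ and $\tilde\sigma_b(v)\leq\sigma_b(v)$. On this event $\tilde T^b_l(v)\geq|T^b_l(v)|$, including when a denominator vanishes. For the fixed-scale version only \eqref{eq:num} is needed.
\end{proof}

\subsection{Proofs for Section~\ref{sec:jer}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\cN\neq\emptyset$, $B_1\geq1$ and $\tau\theta\leq1$, since otherwise the event is empty. If $\cN\subset H$ then $f^\gamma_H\leq f^\gamma_\cN$, so $\hat\lambda(H)\leq\hat\lambda(\cN)$. It thus suffices to treat $H=\cN$.

Put $S_b=f_\cN(T^b)$, so that $S_0=f_\cN(T)$. Let $\mathcal F=\sigma(T^1,\dots,T^B)$, and break all ties below by a fixed rule. For $b\geq1$, let $k_b$ attain the minimum defining $S_b$. Let $I_b$ consist of the $k_b$ elements of $\cN$ with the smallest $p$-values under $T^b$. Both are $\mathcal F$-measurable.

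Call $b$ \emph{bad} if $\tilde T^b_l(v)<|T^b_l(v)|$ for more than $\gamma k_b$ elements $(l,v)$ of $I_b$. By Proposition~\ref{prop:dom} and Markov's inequality,
\[
\PP(b\text{ is bad}\mid\mathcal F)\leq\alpha\gamma^2 .
\]
If $b$ is not bad, at least $k_b-\lfloor\gamma k_b\rfloor$ elements of $\cN$ have a $p$-value under $\tilde T^b$ no larger than $p_{(k_b:\cN)}(T^b)$. Therefore
\[
f^\gamma_\cN(\tilde T^b)\leq t_{k_b}^{-1}\big(p_{(k_b:\cN)}(T^b)\big)=S_b .
\]

Let $\mathcal B$ index the $B_1$ smallest of $S_1,\dots,S_B$, and let $S^*=\max_{b\in\mathcal B}S_b$. The set $\mathcal B$ is $\mathcal F$-measurable. By Markov's inequality again, more than $\gamma B_1$ of its elements are bad with probability at most $\alpha\gamma$. Outside that event at least $B_2$ indices satisfy $f^\gamma_\cN(\tilde T^b)\leq S^*$, so $\hat\lambda(\cN)\leq S^*$.

Finally, $S_0<S^*$ implies $|\{0\leq b\leq B:S_b\leq S_0\}|\leq B_1$. At most $B_1$ of the $B+1$ indices can have the corresponding property. By exchangeability, $\PP(S_0<S^*)\leq B_1/(B+1)\leq(1-\gamma)\alpha$. Altogether
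\[
\PP\big(S_0<\hat\lambda(\cN)\big)\leq(1-\gamma)\alpha+\gamma\alpha=\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sd}]
Work outside the event in Theorem~\ref{thm:main}. If $\cN\subset H^{(j-1)}$, then $f_\cN(T)\geq\hat\lambda(H^{(j-1)})$. So $R_1(\hat\lambda(H^{(j-1)}))$ contains no true null, and $\cN\subset H^{(j)}$. By induction $\cN\subset\hat H$, whence $f_\cN(T)\geq\hat\lambda(\hat H)$.
\end{proof}

Under Assumption~\ref{ass:2} we have $B_2/B\to\alpha$ and $\tau^2\theta^2=O(\kappa/\gamma^3)\to0$. So for large $n$ the threshold $\hat\lambda$ is given by the order statistic in its definition. Both asymptotic theorems use the following lemma.

\begin{lemma}\label{lem:close}
Let $\ell=\log(2m)$. Under the conditions of Theorem~\ref{thm:fixed} or of Theorem~\ref{thm:growing}, $\max_v|\sigma_1(v)/\sigma(v)-1|=o_\PP(1)$ and
\[
\max_{l,v}|T^1_l(v)|=O_\PP(\ell^{1/2}),\qquad \max_{l,v}\big|\tilde T^1_l(v)-|T^1_l(v)|\big|=o_\PP(\ell^{-1/2}).
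\]
\end{lemma}

\begin{proof}
By scale invariance take $\sigma(v)=1$. For positive semi-definite matrices $A_1,\dots,A_L$ that depend only on $P_1$,
\begin{equation}\label{eq:quad}
\max_{l,v}\frac{E(v)^TA_lE(v)}{\tr A_l}=O_\PP(\ell),
\end{equation}
where $0/0=0$. For fixed $m$ this is Markov's inequality. In the sub-Gaussian case, given $P_1$, each ratio is a convex combination of variables $(x^TE(v))^2$ with $\|x\|=1$. It is therefore uniformly sub-exponential, and a union bound applies. We use \eqref{eq:quad} repeatedly, and all the estimates below are uniform in $(l,v)$.

Let $u=P_1a_l$. First, $u^TE(v)=O_\PP(\ell^{1/2})$. Since $\EE uu^T=J/(n-1)$, we have $\EE\|Du\|^2=\kappa/(1-\kappa)$. As $L$ is fixed,
\[
u^TE(v)-u^T\hat E(v)=(Du)^TE(v)=O_\PP(\sqrt{\kappa\ell}).
\]
Next, $\|\hat E(v)\|_u^2$ is a quadratic form in $E(v)$ with trace at most $(n\nu_1+\nu_2)/(1-\kappa)^2=O(\kappa)$. So $\|\hat E(v)\|_u=O_\PP(\sqrt{\kappa\ell})$.

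Both $(n-r)\sigma_1(v)^2$ and $(n-r)\omega\tilde\sigma_1(v)^2$ equal $\|E(v)\|^2$ minus the squared norm of a projection of $E(v)$ of rank at most $2r$. The subtracted terms are $O_\PP(r\ell)$. Also $\|E(v)\|^2/n=1+o_\PP(1)$, by the law of large numbers for fixed $m$, and by Bernstein's inequality and $\ell=o(n)$ otherwise. Since $r/n\leq2\kappa$ and $1-\kappa\leq\omega\leq1$, we get $\sigma_1(v)=1+o_\PP(1)$ and $\sigma_1(v)/\tilde\sigma_1(v)=1+O_\PP(\kappa\ell)$.

Combining these estimates, the last maximum in the statement is $O_\PP(\tau\sqrt{\kappa\ell}+\kappa\ell^{3/2})$. This is $o_\PP(\ell^{-1/2})$ because $\tau^2\kappa\ell^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Given $P_1$ and $P_2$, the numerators of $(T^1,T^2)$ are weighted sums of i.i.d.\ square-integrable vectors, and the largest weight tends to zero. The inner products $(P_1a_l)^T(P_2a_{l'})$ have mean square $1/(n-1)$, so they tend to zero in probability. The Lindeberg central limit theorem and Lemma~\ref{lem:close} show that $(T^1,T^2)$ converges in law to two independent copies of $G$. By exchangeability, $T^0$ converges in law to $G$.

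Eventually $\gamma m<1$, and then $f_H^\gamma=f_H$. This function converges uniformly to $f_H^\infty$, which is uniformly continuous and depends only on absolute values. By Lemma~\ref{lem:close}, $(f^\gamma_H(\tilde T^1),f^\gamma_H(\tilde T^2))$ converges in law to two independent copies of $f_H^\infty(G)$.

Let $F$ be the distribution function of $f_H^\infty(G)$. It is continuous, since $f_H^\infty(G)=\lambda$ forces one of finitely many uniform $p$-values to equal some $t_k(\lambda)$. The support of $G$ is connected and $f_H^\infty$ is continuous, so the support of $F$ is an interval. Hence $\lambda_\alpha(H)$ is the unique solution of $F(\lambda)=\alpha$, and it is positive.

Let $\hat F$ be the empirical distribution function of the $f^\gamma_H(\tilde T^b)$. These variables are exchangeable and $B\to\infty$. The joint convergence above gives $\EE\hat F(\lambda)\to F(\lambda)$ and $\EE\hat F(\lambda)^2\to F(\lambda)^2$. Thus $\hat F(\lambda)\to F(\lambda)$ in probability for each $\lambda$. As $B_2/B\to\alpha$, part (a) follows. Part (b) follows from (a) and Slutsky's lemma, since $T=T^0$ on $\cN$.

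For (c), the two bounds agree unless some $p(T_l(v))$ lies in the closed interval with endpoints $t_k(\hat\lambda(\cH))$ and $t_k(\lambda^*)$, for some $k$. Both endpoints tend in probability to $t_k(\lambda_\alpha(\cH))>0$. Every subsequence has a further subsequence along which $\mu_l(v)$ converges in $[-\infty,\infty]$. Along it, $p(T_l(v))$ converges in law either to zero or to a distribution without atoms. So each of these finitely many events has probability tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
The $t$ density $\phi_d$ satisfies $-\phi_d'(y)/\phi_d(y)=(d+1)y/(d+y^2)\leq2y$ for $y\geq0$. For $x\geq0$ it follows that $\phi_d\geq e^{-3}\phi_d(x)$ on $[x,x+1/(1+x)]$. Integrating over this interval gives $|(\log p)'(x)|\leq e^3(1+x)$. By Lemma~\ref{lem:close},
\[
\max_{l,v}\big|\log p(\tilde T^1_l(v))-\log p(T^1_l(v))\big|=o_\PP(1).
\]
For the linear template $(1-\gamma)f_H\leq f^\gamma_H\leq f_H$, because $(1-\gamma)k\leq k-\lfloor\gamma k\rfloor\leq k$. Hence $f_H^\gamma(\tilde T^1)/f_H(T^1)\to1$ in probability. The corresponding ratios for different $b$ have the same law, so the proportion of them outside $[1-\xi,1+\xi]$ is $o_\PP(1)$.

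Given $E$, the variables $f_H(T^b)$, $b\geq1$, are i.i.d. By Chebyshev's inequality and the last paragraph, the proportion of $b$ with $f_H^\gamma(\tilde T^b)<(1-\xi)\lambda^\circ_{\alpha-\xi}(H)$ is at most $\alpha-\xi+o_\PP(1)$. Likewise, the proportion with $f_H^\gamma(\tilde T^b)\leq(1+\xi)\lambda^\circ_{\alpha+\xi}(H)$ is at least $\alpha+\xi-o_\PP(1)$. Since $B_2/B\to\alpha$, the result follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:power}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:balanced}, $\nu_1=O(1/n)$ and $\nu_2\to0$. So $\tau\theta\to0$ and $\omega\to1-\kappa_0$. As $K=1$, for large $n$ the location $v$ is detected whenever $|T(v)|>\max_{b,v'}\tilde T^b(v')$. This maximum does not depend on $\beta$. Since $B$ is fixed, it suffices to bound it for one $b$. Write $u=P_ba$.

Given $P_b$, each $u^T\hat E(v')$ is centred Gaussian with variance
\[
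\frac{u^TMu}{(1-\kappa)^2}=\frac{1-u^TDu}{1-\kappa}.
\]
By Lemma~\ref{lem:var}, $\EE(u^TDu)^2\leq\nu_1+\nu_2\to0$. A union bound then gives
\[
\max_{v'}|u^T\hat E(v')|\leq(1+o_\PP(1))\sqrt{\frac{2\log m}{1-\kappa_0}} .
\]
The variable $\|\hat E(v')\|_u$ has bounded conditional mean. As a function of the standard Gaussian vector $E(v')$, it has Lipschitz constant at most $\sqrt{\nu_1+\nu_2}/(1-\kappa)\to0$. Gaussian concentration and a union bound give $\max_{v'}\|\hat E(v')\|_u=o_\PP(\sqrt{\log m})$. Since $a^TY(v)\sim N(\mu(v),1)$, part (a) follows.

For (b), given $P_b$, each $(n-r)\omega\tilde\sigma_b(v')^2$ is chi-squared with at least $n-2r$ degrees of freedom. As $\log m=o(n)$,
\[
\min_{v'}\tilde\sigma_b(v')^2\geq\frac{1-2\kappa_0}{(1-\kappa_0)^2}-o_\PP(1).
\]
Also $\hat\sigma(v)\to1$ in probability, and $(1-\kappa_0)^2/(1-2\kappa_0)=1+\kappa_0^2/(1-2\kappa_0)$. This proves (b).
\end{proof}

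The proof of Theorem~\ref{thm:lower} gives every subject one outlier. The nuisance covariates absorb enough of each control's outlier to hide it, while the outlier of the single case looks like a signal. The final step is a likelihood ratio calculation of the kind used in sparse detection \citep{DJ}. It uses the inequality of \citet{vBE}: for independent centred $Z_j$ and $1\leq\eta\leq2$, $\EE|\sum_jZ_j|^\eta\leq2\sum_j\EE|Z_j|^\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\delta_i$ and $\delta_v$ for the standard basis vectors of $\RR^n$ and $\RR^\cV$, and take $n$ large.

\emph{The design.} Let $q=\lfloor\kappa_0n/2\rfloor$. Consider the $2q$ vectors with first entry zero and $i$th entry $\cos\{2\pi ji/(n-1)\}$ or $\sin\{2\pi ji/(n-1)\}$, for $2\leq i\leq n$ and $1\leq j\leq q$. They are orthogonal to each other, to $\one$ and to $\delta_1$. The design consists of these vectors, $\one$ and $\delta_1$. The contrast is the coefficient of $\delta_1$, so $a=J\delta_1/\|J\delta_1\|$. We have $r=2q+2$, $h_1=1$ and $h_i=\kappa$ for $i\geq2$. Hence \eqref{eq:balanced} holds.

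Let $W=\cX\cap a^\perp$, which contains $\one$. Let $\Pi=aa^T+M$ be the projection onto $W^\perp$. Then
\begin{equation}\label{eq:hidden}
\|\Pi\delta_i\|^2=1-\kappa+\frac1{n(n-1)}\qquad(i\geq2).
\end{equation}

\emph{Two models.} Let $\mu$ be the effect size in the statement and $t=\mu/\sqrt{1-1/n}$, so that $a^T(t\delta_1)=\mu$. Take the following to be independent: a matrix $G$ of independent $N(0,1)$ entries; uniform locations $U_1,\dots,U_n$ in $\cV$; and a matrix $\Xi$ whose columns are independent standard Gaussian vectors in $W$ multiplied by $n^2t$. Define
\[
Y'=\Xi+G+t\delta_1\delta_{U_1}^T,\qquad Y=Y'+t\sum_{i=2}^n\delta_i\delta_{U_i}^T .
\]
Given $(\Xi,U_1)$, the matrix $Y'$ follows the linear model with independent $N(0,1)$ noise. Its only non-null location is $U_1$, where the effect is $\mu$.

Given $\Xi$, the matrix $Y$ follows the linear model with mean $\Xi(v)+(t/m)\one\in W$ at $v$, so every hypothesis is true. Its noise is
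\[
E_i(v)=G_i(v)+t\big(1[U_i=v]-1/m\big),
\]
which has i.i.d.\ centred rows. We have $\EE\exp(1[U_i=v]\log m)\leq2$ and $t^2\leq3\log m/(1-\kappa_0)$. So the sub-Gaussian norms of the entries are bounded by a constant $C_0$ depending only on $\kappa_0$. By \eqref{eq:posthoc}, the bound computed from $Y$ detects $U_1$ with probability at most $\alpha$.

It remains to show that $(Y,U_1)$ and $(Y',U_1)$ are at total variation distance $o(1)$. The bound computed from $Y'$ then detects $U_1$ with probability at most $\alpha+o(1)$, and some value of $(\Xi,U_1)$ provides the required $\beta$ and $v$.

\emph{Total variation.} Adding the same independent variable to two random matrices does not increase their total variation distance. Conditioning on $U_1$ and using the triangle inequality, the distance is therefore at most
\[
\sum_{i=2}^n\TV\big(\Xi+G+t\delta_i\delta_{U_i}^T,\ \Xi+G\big).
\]
The components of $\Xi+G$ in $W$ and in $W^\perp$ are independent, and the former has standard deviation at least $n^2t$ in each direction. Replacing $\delta_i$ by $\Pi\delta_i$ thus changes the $i$th term by at most $n^{-2}$.

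After this replacement the likelihood ratio is $m^{-1}\sum_vL_v$. Here $L_v=\exp(sg_v-s^2/2)$ with $s=t\|\Pi\delta_i\|$, and the $g_v$ are independent $N(0,1)$ variables. By \eqref{eq:hidden}, $s^2/2=(1-\xi+o(1))^2\log m$. Take $\eta=1+\xi$. For large $n$ we have $\eta s^2/2\leq(1-\xi)\log m$. Since $\EE|L_v-1|^\eta\leq2\EE L_v^\eta$, the von Bahr--Esseen inequality gives
\[
\EE\Big|\frac1m\sum_vL_v-1\Big|^\eta\leq4m^{-\xi}\exp(\xi\eta s^2/2)\leq4m^{-\xi^2}.
\]
The total distance is therefore at most $1/n+2nm^{-\xi^2/2}$. This tends to zero because $\log m/\log n\to\infty$.
\end{proof}

\section{Further theory}

\subsection{The role of the intercept}\label{app:intercept}

The following argument is that of \citet{BS}. Centred laws with bounded support are dense, in total variation, among all laws on $\RR^\cV$. Indeed, one can truncate a law and then move a small mass to a point that makes the mean zero. For fixed $n$, a bound satisfying \eqref{eq:posthoc} for all centred i.i.d.\ noise with four moments therefore satisfies it for all i.i.d.\ noise, whatever its mean.

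If $\one\notin\cX$, such a bound is thus automatically valid in the model with an intercept added. If $\one\in\cX$ and $a_l^T\one\neq0$, any hypothesis $(l,v)$ can be made true by moving a constant from the mean into the noise. It can then never be detected with probability above $\alpha$.

\subsection{The condition on the leverages}\label{app:lev}

Let $q\leq n/2$, let $\cX=\operatorname{span}(\one,\delta_1,\dots,\delta_q)$, and let $a$ be proportional to $J(\delta_1+\dots+\delta_q)$. Here $\theta^2$ has the order of $q/n$. Take $\beta=0$, and let the noise be standard Gaussian plus an outlier of size $t$ at a fixed location $v$, given to one uniformly chosen subject. This noise is exchangeable.

With probability $q/n$ the chosen subject is among the first $q$. Given such a choice, the data follow a Gaussian model with $\mu(v)=ta_1$. Any bound valid under Assumption~\ref{ass:1} therefore has power at most $\alpha n/q$ against one of these Gaussian models, however large $t$ is. So a restriction of the form $\theta^2=O(\alpha)$ cannot be avoided in general.

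\subsection{Symmetric noise}\label{app:sym}

Suppose, in place of Assumption~\ref{ass:1}, that all $h_i<1$ and that the law of $E$ is unchanged when any of its rows change sign. This allows heteroskedastic noise and arbitrary estimable contrasts, including the intercept. Let the $P_b$ be diagonal matrices of independent uniform signs, and put
\[
\hat E_i(v)=\frac{(MY(v))_i}{M_{ii}},\qquad \nu_1=2\max_{i\neq j}\frac{M_{ij}^2}{M_{ii}^2},\qquad\nu_2=0,\qquad\omega=1 .
\]
With these definitions Theorem~\ref{thm:main} and Corollary~\ref{cor:sd} remain true.

To see this, let $Q=\diag(s_1,\dots,s_n)$ have uniform signs and put $\hat e_i=(QMQe)_i/M_{ii}$. Then
\[
x^T(\hat e-e)=\sum_{i\neq j}s_is_jx_ie_j\frac{M_{ij}}{M_{ii}} .
\]
The products $s_is_j$, $i<j$, are orthonormal, so $\EE\{x^T(\hat e-e)\}^2\leq\nu_1\|x\|^2\|e\|^2$ for all $x$ and $e$. The proof of \eqref{eq:num} now applies with $J$ replaced by $I$, and \eqref{eq:den} is trivial when $\omega=1$. The proofs of Proposition~\ref{prop:dom} and Theorem~\ref{thm:main} carry over with this $\hat e$ and with sign matrices in place of permutations.

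\end{document}
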